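\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Biased Riemannian splines from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Cabrera and Hatton that describes
least-effort motions on a Riemannian manifold $(Q,g)$, with forces measured by an arbitrary
cometric $\tilde g$, through a Hamiltonian system. We first establish one pointwise identity for
the variation of the cost. We then read off from it both implications of the theorem, the
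smoothness of the solutions, and the Hamiltonian character of the equations. Neither the maximum
principle nor a formula for the symplectic form is needed. Finally, we make precise in which sense
these curves solve the control problem: they are exactly the stationary curves, and exactly the
curves that are optimal on all short time intervals, but they need not be optimal on long ones.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Steering a mechanical system with configuration manifold $Q$ and mass metric $g$ along a curve
$\gamma(t)$ requires the force $F=g(a,\bullet)$, where $a=\nabla_{\dot\gamma}\dot\gamma$ is the
covariant acceleration. When the price of a force is set by a cometric $\tilde g$, the motion costs
\begin{equation}\label{eq:cost}
I(\gamma)=\int_{t_0}^{t_f}\tilde g(F,F)\,dt .
\end{equation}
The control problem associated with $(Q,g,\tilde g)$ is to minimize $I$ with the positions and
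velocities at $t_0$ and $t_f$ prescribed. Cabrera and Hatton~\cite[Theorem~4.1]{CH} characterized
its solutions, which they named \emph{biased splines}, by the Hamiltonian
system~\eqref{eq:system} below. Our purpose is to give a simpler proof of their theorem.

\paragraph{The dual-metric case}
When $\tilde g$ is dual to $g$, the solutions are the Riemannian cubics of~\cite{NHP,CS}. Their
equation is classically obtained by computing the first variation, integrating by parts twice, and
applying the fundamental lemma of the calculus of variations. This presupposes that the curve is
smooth. Corona, Giamb\`o and Piccione~\cite{CGP} removed that assumption by means of a covariant
du~Bois-Reymond lemma and a bootstrap argument.

\paragraph{Earlier proofs for general cometrics}
The proof in~\cite{CH} applies Pontryagin's Maximum Principle (PMP) on $T^*(TQ)$, takes
from~\cite[Prop.~1]{BCSK} the expression of the symplectic form and of Hamilton's equations in
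variables split by the connection, and compares the outcome with~\eqref{eq:system} in coordinates.
The extension to external forces in~\cite{CCH} proceeds in the same way. For systems defined by an
affine connection, see also the treatment by PMP in the supplement to~\cite{BL} and the variational
treatment in~\cite{FM}.

The work closest to ours is that of Choi and Hatton~\cite[eq.~(10)]{ChH}, who state the first
variation of~\eqref{eq:cost} along smooth curves and refer to earlier papers for its derivation
(for flat $g$, see also~\cite[\S4.1]{CH}). That formula gives the fourth-order equation for smooth
curves. Two further steps separate it from the whole theorem: a regularity result like the one
in~\cite{CGP}, since PMP allows discontinuous controls, and the identification of the Hamiltonian
structure, as in~\cite{BCSK}.

\paragraph{Overview of the argument}
We avoid these separate steps by never differentiating the effort covector $E$ in time. Instead, we
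construct the co-states $(\alpha,p)$ along an \emph{arbitrary} curve by integration. The system then
reduces to the one condition $\alpha=2E$, and along any variation, with field $W$,
\[
\partial_s\,\tilde g(F,F)=\pair{2E-\alpha}{D_t^2W}
+\partial_t\bigl(\pair{p}{W}+\pair{\alpha}{D_tW}\bigr).
\]
If $\alpha=2E$, only a total derivative is left, so the curve is stationary. If the curve is
stationary, the single choice $D_t^2W=2E-\alpha$ (in a parallel frame) gives $\alpha=2E$. Lastly,
the expression under $\partial_t$ is the tautological $1$-form of $T^*(TQ)$, so the same identity
says that the flow is Hamiltonian.

The devices combined here are classical. The variation of the covariant acceleration is computed as
in~\cite{NHP,CS}. Testing a residual against its own primitive is du~Bois-Reymond's idea (see
\cite[\S3]{GF} for the second-order version, and~\cite{CGP} for Riemannian cubics). Obtaining a
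symplectic structure from the boundary term of an action is standard in mechanics (see
\cite[\S2.3]{BHM} for higher-order problems on Lie groups). Our contribution is the arrangement in
which one computation proves the entire theorem.

\paragraph{About the statement}
The theorem in~\cite{CH} is an equivalence between ``solutions'' of the control problem and
solutions of~\eqref{eq:system}. Its proof there identifies~\eqref{eq:system} with the necessary
conditions of PMP. If ``solution'' is taken to mean ``minimizer on $[t_0,t_f]$'', the ``only if''
part is true and is proved below, but the ``if'' part is false (Example~\ref{ex:counter}). We
therefore prove the equivalence with ``solution'' meaning ``stationary curve''. As a complement, we
show that it also holds with ``solution'' meaning ``minimizer on every sufficiently short
interval''.

\paragraph{Outline of the paper}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:identity} proves the identity
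above. Section~\ref{sec:splines} deduces the theorem and discusses optimality. The estimate behind
short-time optimality, on which the theorem does not depend, is in Appendix~\ref{app:short}.

\section{Preliminaries on the geometric setting: metrics and variations}\label{sec:prelim}

In this section, we introduce the notation, which is mostly that of~\cite{CH}, and specify the
curves and variations that we allow.

\subsection{The induced metric and the biasing tensor}

The manifold $Q$ has dimension $d$ and no boundary, and $g$ and $\tilde g$ are smooth and positive
definite. Completeness is not assumed. We write $\nabla$ for the Levi-Civita connection of $g$,
$\nabla^*$ for the dual connection on $T^*Q$, and
$R_g(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$ for the curvature. A bullet marks an
empty slot.

The \emph{induced metric} is $h(X,Y)=\tilde g\bigl(g(X,\bullet),g(Y,\bullet)\bigr)$, so that the
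integrand of~\eqref{eq:cost} is $h(a,a)$. Its dual cometric is denoted by $h^*$, and the
\emph{biasing tensor} is the covariant derivative of $h^*$,
\begin{equation}\label{eq:bias}
(\nabla^*h^*)_X(\mu,\nu)=X\bigl(h^*(\mu,\nu)\bigr)-h^*(\nabla^*_X\mu,\nu)-h^*(\mu,\nabla^*_X\nu).
\end{equation}

Along a smooth family of curves $\gamma_s(t)$, the symbols $D_t$ and $D_s$ denote covariant
derivatives of both vectors and covectors. With $v=\partial_t\gamma_s$ and $W=\partial_s\gamma_s$,
the vanishing of torsion and the definition of curvature give
\begin{equation}\label{eq:commute}
D_sv=D_tW,\qquad D_sD_tv=D_tD_sv+R_g(W,v)v
\end{equation}
(see~\cite[Lemmas~6.3 and~10.1]{Lee}).

\subsection{Admissible curves and their variations}\label{sub:variations}

A curve $\gamma:[t_0,t_f]\to Q$ is \emph{admissible} if it is of class $H^2$, that is, if it is
$C^1$ with absolutely continuous velocity and square-integrable acceleration. This includes all
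trajectories produced by bounded measurable controls.

A \emph{variation} of $\gamma$ is a family $\gamma_s(t)=\Phi(s,\xi(t))$, defined for small $|s|$ and
with $\gamma_0=\gamma$, where $\xi$ is an $H^2$ curve in some manifold and $\Phi$ is smooth. (Smooth
families correspond to $\xi(t)=t$.) Its \emph{field} is $W=\partial_s\gamma_s|_{s=0}$. The variation
is \emph{proper} if it leaves the end positions and velocities unchanged. In that case
\begin{equation}\label{eq:clamped}
W=0\quad\text{and}\quad D_tW=0\qquad\text{at } t_0 \text{ and } t_f .
\end{equation}
Conversely, an $H^2$ vector field $W$ along $\gamma$ that satisfies~\eqref{eq:clamped} is the field
of the variation $\exp_{\gamma(t)}(sW(t))$. This variation is proper, because $sW$ agrees to first
order with the zero field at both ends.

We call $\gamma$ \emph{stationary} if $\frac{d}{ds}I(\gamma_s)|_{s=0}=0$ for every proper variation.
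This derivative always exists, by Lemma~\ref{lem:identity} below, so every local or global minimizer
is stationary.

\section{The variation of the cost: effort and co-states}\label{sec:identity}

In this section, we carry out the computation on which the proof rests. Along an admissible curve,
with $v=\dot\gamma$ and $a=D_tv$, consider the \emph{effort} $E$ of~\cite{CH} and a second covector
field $B$:
\[
E=h(a,\bullet),\qquad B=2\pair{E}{R_g(\bullet,v)v}-(\nabla^*h^*)_\bullet(E,E).
\]
Both depend on the curve alone. The first is square integrable and the second is integrable. By a
\emph{co-state} along $\gamma$ we mean a pair $(\alpha,p)$ of absolutely continuous covector fields
such that, almost everywhere,
\begin{equation}\label{eq:costate}
D_t\alpha=-p,\qquad D_tp=B .
\end{equation}

\begin{lemma}\label{lem:identity}
Let $(\alpha,p)$ be a co-state along an admissible curve $\gamma$. For any variation of $\gamma$,
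proper or not, we have at $s=0$ and for almost every $t$
\begin{equation}\label{eq:identity}
\partial_s\,h(a,a)=\pair{2E-\alpha}{D_t^2W}+\partial_t\bigl(\pair{p}{W}+\pair{\alpha}{D_tW}\bigr).
\end{equation}
Moreover, $I(\gamma_s)$ may be differentiated under the integral sign.
\end{lemma}

\begin{proof}
Suppose first that the family is smooth. We differentiate $h(a,a)=2\pair{E}{a}-h^*(E,E)$
using~\eqref{eq:bias}. The terms containing $D_sE$ cancel, since $h^*(E,\bullet)=a$, and
\eqref{eq:commute} gives $D_sa=D_t^2W+R_g(W,v)v$. Hence
\begin{equation}\label{eq:first}
\partial_s\,h(a,a)=2\pair{E}{D_sa}-(\nabla^*h^*)_W(E,E)=\pair{2E}{D_t^2W}+\pair{B}{W}.
\end{equation}
For a general variation, the chain rule shows that the two ends of~\eqref{eq:first} depend on $\xi$
only through $\xi(t),\dot\xi(t),\ddot\xi(t)$. These values are also taken by a smooth curve, so the
two ends agree wherever $\ddot\xi(t)$ exists. By~\eqref{eq:costate},
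\[
\partial_t\bigl(\pair{p}{W}+\pair{\alpha}{D_tW}\bigr)=\pair{B}{W}+\pair{\alpha}{D_t^2W},
\]
and subtracting this from~\eqref{eq:first} gives~\eqref{eq:identity}. Finally, in charts $h(a,a)$ is
a polynomial of degree at most two in $\ddot\xi$, with coefficients smooth in $(s,\xi,\dot\xi)$. Its
$s$-derivative is thus dominated by an integrable function $C(1+|\ddot\xi|^2)$.
\end{proof}

\section{Optimal trajectories: the biased spline equations}\label{sec:splines}

In this section, we prove the theorem of Cabrera and Hatton (\S\ref{sub:main}) and then compare
stationary curves with minimizers (\S\ref{sub:optimal}).

\subsection{General solutions from the variational identity}\label{sub:main}

The equations live on the space $P$ of quadruples $(q,v,\alpha,p)$ with $v\in T_qQ$ and
$\alpha,p\in T_q^*Q$. Sending the velocity of a curve $(q(s),v(s))$ to $(\partial_sq,D_sv)$ is a
linear isomorphism $T_{(q,v)}(TQ)\to T_qQ\oplus T_qQ$. Therefore, as in~\cite{BCSK}, the expression
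\begin{equation}\label{eq:theta}
\theta(\partial_s)=\pair{p}{\partial_sq}+\pair{\alpha}{D_sv}
\end{equation}
makes $(\alpha,p)$ a covector on $TQ$ and identifies $P$ with $T^*(TQ)$. Read along curves in $P$,
the same expression is by definition the tautological $1$-form $\theta$. The canonical symplectic
form is $\omega=-d\theta$, and a vector field $Z$ is Hamiltonian for a function $H$ when
$i_Z\omega=dH$.

\begin{theorem}[Cabrera--Hatton]\label{thm:main}
An admissible curve $\gamma$ is stationary for the control problem defined by $(Q,g,\tilde g)$ if
and only if there are $\alpha(t),p(t)\in T^*_{\gamma(t)}Q$ for which
$(q,v,\alpha,p)=(\gamma,\dot\gamma,\alpha,p)$ solves
\begin{equation}\label{eq:system}
\begin{aligned}
\dot q&=v,\\
\nabla_{\dot q}v&=\tfrac12\,h^*(\alpha,\bullet),\\
\nabla^*_{\dot q}\alpha&=-p,\\
\nabla^*_{\dot q}p&=-\tfrac14(\nabla^*h^*)_\bullet(\alpha,\alpha)+\pair{\alpha}{R_g(\bullet,v)v}.
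\end{aligned}
\end{equation}
In particular, every minimizer lifts to a solution of~\eqref{eq:system}. The lift is unique and
smooth. The system is Hamiltonian on $(P,\omega)$, with $H=\frac14h^*(\alpha,\alpha)+\pair{p}{v}$.
\end{theorem}

\begin{proof}
The system defines a smooth vector field $Z$ on $P$. Its second equation says that $\alpha=2E$, and
once this holds the last two equations are~\eqref{eq:costate}. Thus \emph{a lift of $\gamma$ solving
\eqref{eq:system} is the same thing as a co-state with $\alpha=2E$}. Equality almost everywhere is
enough here: an absolutely continuous curve with $\dot z=Z(z)$ almost everywhere satisfies the
corresponding integral equation in charts, and so is a smooth integral curve of $Z$. The lift is
unique because $\alpha=2E$ and $p=-D_t\alpha$.

\smallskip\noindent\textbf{Solutions are stationary.}
If $\alpha=2E$, the right-hand side of~\eqref{eq:identity} is a total derivative. For a proper
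variation, its integral vanishes by~\eqref{eq:clamped}.

\smallskip\noindent\textbf{Stationary curves are solutions.}
Choose a parallel frame along $\gamma$. It is of class $H^2$, since the equation of parallel
transport is linear with $H^1$ coefficients. In this frame and its dual, vectors and covectors along
$\gamma$ become $\R^d$-valued functions, $D_t$ becomes $d/dt$, and the pairing becomes the dot
product. Four successive integrations produce $p$, $\alpha$ and $W\in H^2$ with
\[
\dot p=B,\qquad \dot\alpha=-p,\qquad \ddot W=2E-\alpha .
\]
Let $c$ be the $\R^d$-valued polynomial of degree at most three that has the same values and first
derivatives as $W$ at $t_0$ and $t_f$. Replacing $(W,\alpha,p)$ by
$(W-c,\ \alpha+\ddot c,\ p-\dddot c)$ preserves the three equations and
achieves~\eqref{eq:clamped}. Now $W$ is the field of a proper variation, and
integrating~\eqref{eq:identity} gives
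\[
0=\frac{d}{ds}I(\gamma_s)\Big|_{s=0}=\int_{t_0}^{t_f}|2E-\alpha|^2\,dt .
\]
So $(\alpha,p)$ is a co-state with $\alpha=2E$ almost everywhere.

\smallskip\noindent\textbf{The system is Hamiltonian.}
Let $\phi_t$ be the local flow of $Z$, let $z(s)$ be any smooth curve in $P$, and put
$\ell=\frac14h^*(\alpha,\alpha)$. Along the smooth family of solutions $\phi_t(z(s))$ we have
$\alpha=2E$, $h(a,a)=\ell$ and $D_tW=D_sv$. In view of~\eqref{eq:theta},
identity~\eqref{eq:identity} becomes
\[
(\phi_t^*d\ell)(z'(0))=\partial_t\,(\phi_t^*\theta)(z'(0)).
\]
As $z'(0)$ is arbitrary, setting $t=0$ yields $L_Z\theta=d\ell$. Also,
$\theta(Z)=\pair{p}{v}+2\ell$ by~\eqref{eq:theta} and~\eqref{eq:system}. Cartan's formula
$L_Z=i_Zd+d\,i_Z$ then gives
\[
i_Z\omega=d\bigl(\theta(Z)\bigr)-L_Z\theta=d\bigl(\pair{p}{v}+\ell\bigr)=dH.\qedhere
\]
\end{proof}

\begin{remark}\textsc{(Other classes of controls)}
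If the acceleration of $\gamma$ is bounded, piecewise continuous, continuous or smooth, then so is
the acceleration of the curves $\exp_\gamma(sW)$ constructed in the proof. Hence a minimizer within
any of these smaller classes also solves~\eqref{eq:system}. Since no multiplier is attached to the
cost, there are no abnormal extremals to exclude.
\end{remark}

\begin{remark}\textsc{(The fourth-order equation)}
Eliminating $\alpha=2E$ and $p=-2D_tE$ shows that~\eqref{eq:system} is equivalent to
\[
D_t^2E=\tfrac12(\nabla^*h^*)_\bullet(E,E)-\pair{E}{R_g(\bullet,v)v}.
\]
This agrees with~\cite[eq.~(4.17)]{CH} and~\cite[eq.~(11)]{ChH}. (In the last display
of~\cite[\S4.2]{CH}, the biasing term is printed with the opposite sign.) When $\tilde g$ is dual to
$g$, we have $h=g$, and the symmetries of $R_g$ reduce the equation to that of Riemannian cubics,
$D_t^2a+R_g(a,v)v=0$.
\end{remark}

\subsection{Stationary and optimal trajectories}\label{sub:optimal}

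Like geodesics, biased splines can also be characterized by minimization over short times. For the
dual metric, this was shown by Goodman~\cite[\S3.2]{Go}.

\begin{proposition}\label{prop:short}
An admissible curve $\gamma$ lifts to a solution of~\eqref{eq:system} if and only if there is
$\delta>0$ with the following property. On each closed interval $J\subset[t_0,t_f]$ of length at most
$\delta$, the curve $\gamma|_J$ minimizes the cost among all admissible curves $J\to Q$ with the same
end positions and velocities.
\end{proposition}

The proof is in Appendix~\ref{app:short}. The following example shows that the restriction to short
intervals cannot be dropped.

\begin{example}\label{ex:counter}\textsc{(A biased spline that is not a local minimizer)}
Let $Q=\R^2$ with the Euclidean metric, and let $\tilde g$ have matrix
$\operatorname{diag}(e^{-y^2},1)$, so that $h=e^{-y^2}dx^2+dy^2$. The curvature is zero, and
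$\nabla^*h^*$ vanishes on the line $y=0$. Hence $\gamma(t)=(t^2/2,\,0)$, $\alpha=2\,dx$, $p=0$
solves~\eqref{eq:system} on $[0,2\pi]$. The variation
$\gamma_s(t)=\bigl(t^2/2,\ s(1-\cos t)\bigr)$ is proper, and
\[
I(\gamma_s)=\int_0^{2\pi}\Bigl(e^{-s^2(1-\cos t)^2}+s^2\cos^2t\Bigr)dt=2\pi-2\pi s^2+O(s^4).
\]
Thus $I(\gamma_s)<I(\gamma)$ for all small $s\neq0$.
\end{example}

\appendix
\section{A coordinate estimate for short intervals}\label{app:short}

Here we prove Proposition~\ref{prop:short}. If $\gamma$ minimizes on short intervals,
Theorem~\ref{thm:main} provides a lift on each of them. By uniqueness, these lifts agree on overlaps
and define a lift on $[t_0,t_f]$.

Conversely, suppose that $\gamma$ lifts to a solution, so that it is smooth. By compactness, it is
enough to find for each $t_*\in[t_0,t_f]$ an $\varepsilon\in(0,1]$ such that $\gamma$ minimizes on
every closed interval $J\subset[t_0,t_f]\cap[t_*-\varepsilon,t_*+\varepsilon]$. Fix a chart at
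$\gamma(t_*)$ and, inside the induced chart of $TQ$, a closed ball $K\subset\R^{2d}$ centered at
$(\gamma,\dot\gamma)(t_*)$. The letters $C$ and $m$ denote positive constants independent of
$\varepsilon$, of $J$ and of the competitor, and $\|\cdot\|$ is the norm of $L^2(J)$. Let
$\eta:J\to Q$ be admissible, with the boundary data of $\gamma|_J$ and with
$I(\eta)\le I(\gamma|_J)$. We show that $\eta=\gamma|_J$ if $\varepsilon$ is small.

\smallskip\noindent\textbf{The competitor stays in the chart.}
The curve $(\eta,\dot\eta)$ starts within $C\varepsilon$ of the center of $K$. While it remains in
$K$, its speed is at most $C\bigl(1+h(a_\eta,a_\eta)\bigr)$, because $\ddot\eta$ differs from the
covariant acceleration $a_\eta$ by a bounded term. It therefore travels a distance of at most
$C(\varepsilon+I(\eta))\le C\varepsilon$, and for small $\varepsilon$ it never reaches $\partial K$.
The same holds for $(\gamma,\dot\gamma)$. Put $w=\eta-\gamma$ and $u=(w,\dot w)$. Since $u$ vanishes
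at the left end of $J$,
\begin{equation}\label{eq:small}
\sup_J|u|\le C\varepsilon,\qquad \|u\|\le C\varepsilon\|\ddot w\|.
\end{equation}
The second bound comes from the inequality $\|k\|\le|J|\,\|\dot k\|$, valid when $k$ vanishes at an
end of $J$, applied to $k=\dot w$ and $k=w$.

\smallskip\noindent\textbf{The cost is convex between the two curves.}
Since $K$ is convex, $f(s)=I(\gamma|_J+sw)$ is defined for $s\in[0,1]$. Theorem~\ref{thm:main},
applied on $J$, gives $f'(0)=0$. For a curve $x(t)$ with $(x,\dot x)\in K$, the integrand $h(a,a)$
is a quadratic polynomial in $\ddot x$, with coefficients smooth on $K$ and with leading part
$h(\ddot x,\ddot x)\ge m|\ddot x|^2$. For $x=\gamma+sw$ we have $|\ddot x|\le C+|\ddot w|$. So $f$
may be differentiated twice under the integral sign, and
\[
f''(s)\ge\int_J\Bigl(2m|\ddot w|^2-C(1+|\ddot w|)\,|u|\,|\ddot w|-C(1+|\ddot w|)^2|u|^2\Bigr)dt
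\ge(2m-C\varepsilon)\|\ddot w\|^2,
\]
where the last step uses~\eqref{eq:small} and the Cauchy--Schwarz inequality. For small
$\varepsilon$, it follows that $f(1)\ge f(0)+\frac m2\|\ddot w\|^2$. We assumed $f(1)\le f(0)$, so
$\ddot w=0$, and then $w=0$ by~\eqref{eq:small}. \qed

\begin{thebibliography}{99}

\bibitem{BCSK} P.~Balseiro, A.~Cabrera, T.~J. Stuchi and J.~Koiller, \emph{About simple variational
splines from the Hamiltonian viewpoint}, J. Geom. Mech. 9 (2017), 257--290; arXiv:1711.02773.

\bibitem{BL} F.~Bullo and A.~D. Lewis, \emph{Geometric Control of Mechanical Systems}, Texts in
Applied Mathematics 49, Springer, 2005, with online supplementary chapters.

\bibitem{BHM} C.~L. Burnett, D.~D. Holm and D.~M. Meier, \emph{Geometric integrators for
higher-order mechanics on Lie groups}, arXiv:1112.6037.

\bibitem{CH} A.~Cabrera and R.~L. Hatton, \emph{Optimal control of robotic systems and biased
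Riemannian splines}, ESAIM Control Optim. Calc. Var. 30 (2024), article 36. Citations refer to the
preprint arXiv:2311.05593.

\bibitem{CCH} J.~Choi, A.~Cabrera and R.~L. Hatton, \emph{Riemannian variational calculus: optimal
trajectories under inertia, gravity, and drag effects}, arXiv:2410.09657.

\bibitem{ChH} J.~Choi and R.~L. Hatton, \emph{Optimal control approach for gait transition with
Riemannian splines}, arXiv:2409.09224.

\bibitem{CGP} D.~Corona, R.~Giamb\`o and P.~Piccione, \emph{A note on the regularity and the
existence of Riemannian splines}, arXiv:2407.18408.

\bibitem{CS} P.~Crouch and F.~Silva Leite, \emph{Geometry and the dynamic interpolation problem},
Proc. American Control Conference, 1991, 1131--1136.

\bibitem{FM} J.~A. Fax and R.~M. Murray, \emph{Optimal control of affine connection control systems:
a variational approach}, Proc. IEEE Conference on Decision and Control, 2000.

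\bibitem{GF} I.~M. Gelfand and S.~V. Fomin, \emph{Calculus of Variations}, Prentice-Hall, 1963.

\bibitem{Go} J.~R. Goodman, \emph{Local minimizers for variational obstacle avoidance on Riemannian
manifolds}, arXiv:2201.04395.

\bibitem{Lee} J.~M. Lee, \emph{Riemannian Manifolds: An Introduction to Curvature}, Graduate Texts
in Mathematics 176, Springer, 1997.

\bibitem{NHP} L.~Noakes, G.~Heinzinger and B.~Paden, \emph{Cubic splines on curved spaces}, IMA J.
Math. Control Inform. 6 (1989), 465--473.

\end{thebibliography}

\end{document}
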